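# Critical mixing rates for resampling marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Paparoditis and Romano established the consistency of two bootstrap schemes for the mean of a Poisson-sampled random field on $\mathbb R^d$. They assume a central limit theorem and more than six moments. They also bound the dependence between two translates of a convex set of volume $l$ at distance $k$ by $C(1+l)^\gamma k^{-\beta}$, with $\beta>3d$ and $\gamma\le\beta/d$. We study how far these conditions can be relaxed for fields of finite variance, observed on convex windows $K$ of bounded eccentricity.

For every $d\ge2$ and $\gamma>0$, some estimator of the mean attains the rate $|K|^{-1/2}$ on all such fields if and only if $\beta>1$. For $d\ge2$, both bootstraps, centered at their own means, are consistent whenever $\beta>1+d\gamma$, with no central limit theorem assumed. If $0<\gamma\le1/(d+2)$ or $\gamma\ge3$, the exact condition is $\beta>\max(1,d\gamma)$. The term $d\gamma$ comes from a bounded field that violates the central limit theorem, although its restrictions to two convex translates are independent once $k>C(1+l)^{1/d}$.

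*Keywords and phrases:* Block bootstrap, central limit theorem, cluster processes, lower bounds, maximal correlation, random fields, strong mixing.

## 1 Introduction and notation

Let $\{X(t),\,t\in\mathbb R^d\}$ be a measurable, homogeneous (strictly stationary) real random field, with mean $\mu$ and covariance function $R$. We always assume $0<R(0)<\infty$. The field is recorded at the points that an independent Poisson process $N$ of rate $\lambda$ places in a window $K$. Write $|A|$ for volume, and define the two sample means
$$
\tilde X_A=\frac1{\lambda|A|}\int_AX(t)N(dt),\qquad \bar X_A=\frac1{N(A)}\int_AX(t)N(dt),
$$
with $0/0=0$. The symbol $\hat X_A$ stands for either one. Put
$$
W_A=\sqrt{|A|}\,(\hat X_A-\mu),\qquad Z_A=|A|^{-1/2}\int_A(X(t)-\mu)\,dt .
$$

Distances are taken in the sup-norm, and boxes are parallel to the axes. Let $\operatorname{diam}(K)$ be the side of the largest cube inside $K$, and $\operatorname{Diam}(K)$ the side of the smallest cube containing $K$. A sequence of compact convex windows is *regular* if $\operatorname{diam}(K)\to\infty$ and $\operatorname{Diam}(K)=O(\operatorname{diam}(K))$. Limits in $K$ are taken along regular sequences.

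Politis, Paparoditis and Romano (1997), henceforth PPR, estimate the law of $W_K$ as follows.

- Choose $c=c(K)\to0$ with $c^d|K|\to\infty$, and let $B=cK$. We call such a choice *admissible*.
- Draw $[c^{-d}]$ independent displacements $Y_i$. In the *block* bootstrap they are uniform on $\{y:B+y\subset K\}=(1-c)K$. In the *circular* bootstrap, which requires $K$ to be a box, they are uniform on $K$, and $B+Y_i$ is read modulo $K$.
- Let $\hat X^*$ be the average of the $\hat X_{B+Y_i}$. Write $P^*$, $E^*$ and $\operatorname{Var}^*$ for probability, mean and variance given the data.

We call the bootstrap *consistent* if, in probability, $\operatorname{Var}^*\hat X^*/\operatorname{Var}\hat X_K\to1$ and
$$
\Delta_K:=\sup_x\Big|P^*\big(\sqrt{|K|}(\hat X^*-E^*\hat X^*)\le x\big)-P(W_K\le x)\Big|\to0 .
$$

Let $\mathcal F(E)$ be the completed $\sigma$-field generated by $X$ on $E$. Let $\alpha(\mathcal A_1,\mathcal A_2)$ be the supremum of $|P(A_1\cap A_2)-P(A_1)P(A_2)|$ over $A_i\in\mathcal A_i$. PPR measure dependence by
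$$
\bar\alpha(k;l)=\sup\alpha\big(\mathcal F(E),\mathcal F(E+t)\big),
$$
where $E$ is compact and convex, $|E|\le l$, and $E$ and $E+t$ are at distance at least $k$. Their condition is
$$
\bar\alpha(k;l)\le C(1+l)^\gamma k^{-\beta}\qquad(k>0,\ l\ge0),\tag{1}
$$
with $\beta>3d$ and $0\le\gamma\le\beta/d$. They also assume that $E|X(0)|^{6+\delta}<\infty$, that $\int R<\infty$, and that $Z_K$ is asymptotically normal.

We ask which pairs $(\beta,\gamma)$ suffice when nothing is assumed beyond (1) and finite variance. One might expect to need $\beta>d$, so that the mixing coefficients are integrable. We show that for $d\ge2$ and small positive $\gamma$ the critical value of $\beta$ is $1$, whatever the dimension. We also show that, in the range $\beta>3d$, the normality assumption can be dropped exactly when $\gamma<\beta/d$.

Section 2 reviews earlier work and gives a lemma on hyperplanes. Section 3 contains a lower bound for arbitrary estimators, and Section 4 treats the two bootstraps. Section 5 lists what remains open. The proofs are in Section 6.

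## 2 Some background and a lemma on hyperplanes

Central limit theorems under size-dependent mixing coefficients were proved by Bolthausen (1982), Ivanov and Leonenko (1989) and Lahiri (2003), among others. Resampling theory under such conditions has been developed by Lahiri and Zhu (2006) and by Tewes, Politis and Nordman (2019). These results use mixing rates that are integrable over $\mathbb R^d$, and so correspond to $\beta>d$. Coefficients of the same type as $\bar\alpha$ appear in Politis and Sherman (2001) and Guan, Sherman and Calvin (2004).

Much less decay is needed if the sizes of the sets are unrestricted. For $d\ge2$, Bradley (1993) showed that strong mixing of this kind is equivalent to $\rho$-mixing. With mixing between arbitrary sets, finite variance then suffices for a central limit theorem (Bradley, 1992). Condition (1) with $\gamma>0$ gives no control of half-spaces, so those theorems do not apply. However, a convex piece of a hyperplane has volume zero, however large it is, and Bradley's argument can be run on such pieces.

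**Lemma 1** *Let $d\ge2$, and assume (1) with $\beta>1$ and any $\gamma\ge0$.*

*(i) If $f$ and $g$ are square integrable and measurable with respect to $\mathcal F(\{t_i=s\})$ and $\mathcal F(\{t_i=s'\})$ respectively, then $|\operatorname{Corr}(f,g)|\le C|s-s'|^{-\beta}$.*

*(ii) There is $\kappa<\infty$ such that*
$$
\operatorname{Var}\int_a^b\xi_s\,ds\le\kappa\int_a^b\operatorname{Var}\xi_s\,ds\tag{2}
$$
*for every measurable, square integrable family of $\mathcal F(\{t_i=s\})$-measurable variables $\xi_s$. Consequently, if $A$ is a bounded Borel subset of a $j$-dimensional coordinate plane, $1\le j\le d$, with $j$-dimensional volume $|A|_j$, then*
$$
\operatorname{Var}\int_A\phi(X(t))\,dt\le\kappa^j|A|_j\operatorname{Var}\phi(X(0)).\tag{3}
$$

The lemma does not depend on admitting sets with empty interior in the definition of $\bar\alpha$, since thin boxes of volume at most one would serve equally well.

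## 3 The critical exponent for estimating the mean

**Theorem 1** *Let $d\ge2$, and assume (1) with $\beta>1$ and any $\gamma\ge0$. Then $E(\hat X_K-\mu)^2=O(1/|K|)$.*

Our first main result shows that no estimator extends this to $\beta=1$, even if the volume factor grows arbitrarily slowly. A field is *finitely dependent* if its restrictions to any two sets farther apart than some fixed distance are independent.

**Theorem 2** *Let $d\ge2$, and let $w:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Fix a regular sequence of windows, and let $T_K$ be any statistics computed from the marked points in $K$. There is a homogeneous field of finite variance with*
$$
\bar\alpha(k;l)\le C\,w(l)/k\tag{4}
$$
*for which $\sqrt{|K|}(T_K-\mu)$ is not bounded in probability.*

*If $\sqrt{|K|}(T_K-\mu)$ is bounded in probability for every finitely dependent field, then the field can be chosen so that $\sqrt{|K|}(T_K-\mu)\to-\infty$ in probability along a subsequence.*

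**Remark 1** The field is built from rare clusters of tall spikes. A thick convex set needs a huge volume to meet a spike. A thin slab may meet many spikes, but it usually sees only one from each cluster. It then cannot tell at which of many possible scales the rest of the cluster lies, and this gives the exact rate $1/k$. Hiding part of the mean on a rare event is the idea of Bahadur and Savage (1956). Counterexamples made by adding increasingly sparse components go back at least to Herrndorf (1983).

Taking $w(l)=(1+l)^\gamma$ gives the following.

**Corollary 1** *Let $d\ge2$ and $\gamma>0$. There is an estimator with $T_K-\mu=O_P(|K|^{-1/2})$ for every field of finite variance satisfying (1) if and only if $\beta>1$.*

## 4 The range of validity of the circular and block bootstraps

The statements of this section cover both sample means, both resampling schemes and every admissible $c$.

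**Theorem 3** *Assume (1) and one of the following:*

*(a) $d\ge2$, $\beta>1$ and $\beta>d\gamma+\min(1,2\gamma)$;*

*(b) $d\ge1$, $\beta>3d$ and $\beta>d\gamma$, and in addition $E|X(0)|^3<\infty$ if $d=1$.*

*Then there is $\sigma^2\in[0,\infty)$ such that, along every regular sequence, $Z_K\Rightarrow\mathcal N(0,\sigma^2)$ and $EZ_K^2\to\sigma^2$. Moreover, $W_K$ is asymptotically normal and the bootstrap is consistent.*

Case (b) covers all the exponents allowed by PPR except $\gamma=\beta/d$. Our second main result shows that this exception is necessary.

**Theorem 4** *Let $d\ge1$ and fix a regular sequence of windows. There is a homogeneous field with values in $\{-1,0,1\}$ that has the following properties.*

*(i) $R$ has compact support and $\int R>0$.*

*(ii) $\bar\alpha(k;l)=0$ whenever $k>C(1+l)^{1/d}$. In particular, (1) holds for every $\beta>0$ with $\gamma=\beta/d$.*

*(iii) Along a subsequence of the windows, $Z_K$ and $W_K$ converge to non-normal laws, and $\Delta_K$ converges in probability to a positive constant.*

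**Remark 2** This field meets every hypothesis of PPR's Theorems 1–4 except the asymptotic normality of $Z_K$. We borrow the parity constraints on signs of partial sums, and their detection by a high moment, from Pruss (1998) and Bradley and Pruss (2009), who used them to obtain tuplewise independence. De la Rue (2006) describes a nonstationary binary sequence whose distant windows are exactly independent. What is added here is a geometric arrangement of the constraints that gives (ii) for a homogeneous field in every dimension.

Call $(\beta,\gamma)$ *sufficient* if the bootstrap is consistent for every field of finite variance satisfying (1).

**Corollary 2** *Let $d\ge2$ and $\gamma>0$. The pair $(\beta,\gamma)$ is sufficient if $\beta>1+d\gamma$, and is not sufficient if $\beta\le\max(1,d\gamma)$. If $\gamma\le1/(d+2)$ or $\gamma\ge3$, it is sufficient if and only if*
$$
\beta>\max(1,d\gamma).
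$$

## 5 Concluding remarks

- For $1/(d+2)<\gamma<3$ we have not determined the critical $\beta$ for the bootstrap. Corollary 2 locates it to within one unit. The threshold in Corollary 1 has no such gap.
- Theorem 2 concerns the class of all fields with finite variance. We do not claim that $\beta=1$ remains critical under higher moments, or when $\gamma=0$. The obstruction in Theorem 4 holds under any moment assumption.
- Bootstrap laws are centered at $E^*\hat X^*$, as in PPR's Theorems 1, 3 and 4. We make no claim about centering the circular bootstrap of the ratio mean at $\bar X_K$.

## 6 Technical proofs

The constant $C$ may change from line to line. We use the standard inequalities
$$
|\operatorname{Cov}(U,V)|\le16\,\alpha\|U\|_\infty\|V\|_\infty,\qquad |\operatorname{Cov}(U,V)|\le10\,\alpha^{1-1/p-1/q}\|U\|_p\|V\|_q ,
$$
where $\alpha=\alpha(\sigma(U),\sigma(V))$. The first holds for complex variables, and the second for real variables and $1/p+1/q<1$ (Doukhan, 1994, Section 1.2). Two subsets of a box that are separated by a coordinate slab of width $k$ lie in two translates of that box at distance $k$, so $\bar\alpha$ applies to them.

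**Proof of Lemma 1.** We first record a quantitative form of the argument of Bradley (1993). Let $f,g$ be centered functionals of $X$, with variances at most one, bounded by $M\ge1$. Take $m$ translation vectors. For a functional $h$, let $S(h)$ be the sum of its $m$ translates divided by $\sqrt m$. Suppose that $\alpha(\sigma(S(f)),\sigma(S(g)))\le a$ and that
$$
\big|Ee^{iS(h)}-(Ee^{ih/\sqrt m})^m\big|\le\delta\qquad\text{for }h=f,\ g,\ f+g .
$$
Since $E|h|^3\le8M$, Taylor's formula gives $(Ee^{ih/\sqrt m})^m=e^{-\operatorname{Var}h/2}+O(M/\sqrt m)$. Comparing $Ee^{iS(f+g)}$ with $Ee^{iS(f)}Ee^{iS(g)}$ yields
$$
e^{-(\operatorname{Var}f+\operatorname{Var}g)/2}\,\big|e^{-\operatorname{Cov}(f,g)}-1\big|\le16a+3\delta+CM/\sqrt m .
$$
Hence, with an absolute constant $C$,
$$
|\operatorname{Cov}(f,g)|\le C\big(a+\delta+M/\sqrt m\big).\tag{5}
$$

For (i), approximation in $L^2$ lets us assume that $f$ and $g$ are bounded, standardized, and depend on bounded parts of their hyperplanes. Translate them in a coordinate direction parallel to the hyperplanes, choosing the vectors one at a time. The copies already placed lie in a fixed box, and the next copy can be put in a remote translate of that box. By (1), $\delta$ can thus be made arbitrarily small for each $m$.

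The variables $S(f)$ and $S(g)$ depend on two translates of a $(d-1)$-dimensional box. So we may take $a=\bar\alpha(|s-s'|;0)$. Letting $m\to\infty$ in (5) proves (i).

Inequality (2) follows from (i) and $2xy\le x^2+y^2$, with $\kappa=\int_{\mathbb R}\min(1,C|s|^{-\beta})\,ds$. Applying (2) successively in each of the $j$ coordinates gives (3). ∎

**Proof of Theorem 1.** We use only the following consequence of (3):
$$
EZ_A^2\le C\quad\text{for all bounded Borel sets $A$ with }|A|>0.\tag{6}
$$
For $\tilde X_A$ we have $W_A=Z_A+\Pi_A$, where
$$
\Pi_A=\lambda^{-1}|A|^{-1/2}\int_AX(t)\,\big(N(dt)-\lambda\,dt\big).
$$
Given $X$, the variable $\Pi_A$ has mean zero. Also $E\Pi_A^2=EX(0)^2/\lambda$, so $EW_A^2\le C$.

For $\bar X_A$, let $W_A^0$ be the statistic just treated, computed for the field $X-\mu$. On the event $\Omega_A=\{N(A)\ge\lambda|A|/2\}$,
$$
W_A=\frac{\lambda|A|}{N(A)}\,W_A^0 .\tag{7}
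$$
Moreover $E(W_A^2\mid N)\le|A|\,EX(0)^2$, so the Poisson lower tail bound gives
$$
E\big(W_A^2;\Omega_A^c\big)\le|A|\,EX(0)^2\,e^{-\lambda|A|/8}.\tag{8}
$$
Thus $EW_A^2\le C$ for both means, uniformly in $A$. ∎

**Proof of Theorem 2.** Finitely dependent fields satisfy (4), so it is enough to prove the second assertion.

*Step 1: the field.* Put $C_0=d+\sqrt d$ and $E^+=E+[-\frac12,\frac12]^d$. For each *type* $j\ge1$ we shall choose:

- an integer $n_j\ge2$;
- a set $\Lambda_j$ of $n_j$ powers of two, called *scales*, all at least $C_0n_j^2$ and larger than the scales of earlier types;
- a number $0<\pi_j\le2^{-j}$.

Write $L_j^*=\max\Lambda_j$. For each $L\in\Lambda_j$, take a Poisson process of parents with intensity $\pi_j/n_j^2$. A parent at $x$ has a Poisson number of offspring, with mean $n_j$, placed independently and uniformly in $x+[0,L]^d$. All these choices are independent. Let $\xi_j(t)$ count the offspring of type $j$ in $\{t\}^+$, and set
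$$
X(t)=\sum_{j\ge1}(2^{-j}/\pi_j)^{1/2}\,\xi_j(t).
$$
We have $E\xi_j(t)=\pi_j$. Each parent puts on average at most one offspring in a given unit cube, so $\operatorname{Var}\xi_j(t)\le2\pi_j$. Hence $X$ is homogeneous with finite variance, and $\mu=\sum_j(2^{-j}\pi_j)^{1/2}$.

To verify (4), let $E_1,E_2$ be translates of a compact convex set of volume at most $l$, at distance at least $k\ge2$. Then $E_1^+$ and $E_2^+$ are at distance at least $k/2$.

*Step 2: thick sets.* Suppose that $E_1$ has Euclidean width at least one in every direction. By John's ellipsoid theorem it contains a cube whose side depends only on $d$. By convexity, $E_1^+$ lies in a bounded dilate of $E_1$ about the center of that cube. Thus $|E_1^+|\le C_1l$, with $C_1=C_1(d)$.

The $\alpha$-coefficient between the restrictions of $\xi_j$ to $E_1$ and $E_2$ vanishes if $L_j^*<k/2$. In any case it is at most the probability that $E_1^+$ contains an offspring of type $j$, and hence at most $\min(1,C_1\pi_jl)$. Since $w\ge1$ and $w(l)\to\infty$, every sufficiently small $\pi_j$ satisfies
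$$
\min(1,C_1\pi_jl)\le w(l)/L_j^*\qquad\text{for all }l\ge0,\tag{9}
$$
and we impose this. The coefficient $\alpha$ is subadditive over independent pairs of $\sigma$-fields (Bradley, 2005, Theorem 5.1). Therefore
$$
\alpha(\mathcal F(E_1),\mathcal F(E_2))\le w(l)\sum_{j:\,L_j^*\ge k/2}1/L_j^*\le4w(l)/k .
$$

*Step 3: thin sets.* Otherwise each $E_i^+$ lies in a slab of Euclidean width $1+\sqrt d$. Such a slab covers at most the fraction $C_0/L$ of a cube of side $L$. So for $L\in\Lambda_j$, the expected number of offspring that one parent puts in $E_i^+$ is at most
$$
p_L:=C_0n_j/L\le1/n_j\le1/2 .
$$

Regard the clusters, labelled by type, scale and parent, as the points of one Poisson process, with intensity measure $\nu=\sum_L\nu_L$. The *$i$-trace* of a cluster consists of its type and its offspring in $E_i^+$. It does not record the scale. Let $\mathcal H_i\subset L^2(\nu)$ be the closed subspace of functions of the $i$-trace that vanish when there are no offspring in $E_i^+$. We claim that
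$$
|\langle f_1,f_2\rangle|\le\frac{36C_0}{k}\,\|f_1\|\,\|f_2\|\qquad(f_i\in\mathcal H_i).\tag{10}
$$

For $f\in\mathcal H_i$ write $f=f'+f''$, where $f'$ is the part supported on one-point traces. For $L\in\Lambda_j$,
$$
\int (f')^2d\nu_L=\int_{E_i^+}f(j,\{y\})^2h_L(y)\,dy,\qquad e^{-1/2}\frac{\pi_j}{n_j}\le h_L(y)\le\frac{\pi_j}{n_j}.
$$
Indeed, offspring of scale $L$ have intensity $\pi_j/n_j$, and given its parent, an offspring has no sibling in $E_i^+$ with probability at least $e^{-p_L}$. The $n_j$ scales of type $j$ therefore make contributions that differ by a factor less than two. It follows that
$$
\int(f')^2d\nu_L\le(2/n_j)\|f\|^2.
$$

Let $u_f(x)$ be the expectation of $|f|$ given a parent of scale $L$ at $x$. One-point traces have conditional probability at most $p_L$, and larger traces at most $p_L^2$. By the Cauchy–Schwarz and Minkowski inequalities, the $L^2$ norm of $u_f$ with respect to the parent intensity is at most
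$$
\big(\sqrt{2p_L/n_j}+p_L\big)\|f\|\le3\sqrt{p_L/n_j}\,\|f\|=3\sqrt{C_0/L}\,\|f\|.
$$
The two traces are independent given the parent. Hence
$$
\int|f_1f_2|\,d\nu_L\le9C_0L^{-1}\|f_1\|\|f_2\|,
$$
and this integral vanishes if $L<k/2$. The scales are distinct powers of two, so summation gives (10).

We now use the Fock space identity (Last and Penrose, 2011, Theorem 1.1). For square integrable functionals of a Poisson process with $\sigma$-finite intensity $\nu$, it states that
$$
\operatorname{Cov}(F_1,F_2)=\sum_{q\ge1}\frac1{q!}\big\langle ED^qF_1,\,ED^qF_2\big\rangle_{L^2(\nu^q)},
$$
where $D^q$ is the iterated add-one-point difference. If $F_i$ is $\mathcal F(E_i)$-measurable, it is a function of the nonempty $i$-traces, so $ED^qF_i\in\mathcal H_i^{\otimes q}$. Let $P_i$ be the orthogonal projection on $\mathcal H_i$. By (10),
$$
\|(P_1P_2)^{\otimes q}\|=\|P_1P_2\|^q\le\|P_1P_2\|\le36C_0/k .
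$$
Thus $|\operatorname{Corr}(F_1,F_2)|\le36C_0/k$. Together with Step 2, this proves (4).

*Step 4: the parameters.* Choose type 1 in any way allowed above. Suppose the types below $j$ have been chosen. Their sum $X^{(j-1)}$ is finitely dependent; call its mean $\mu_{j-1}$. By hypothesis there is $M_j>0$ such that, under $X^{(j-1)}$,
$$
P\big(\sqrt{|K|}\,|T_K-\mu_{j-1}|>M_j\big)\le2^{-j}
$$
for all windows of the sequence. Choose $n_j\ge4^j(M_j+j)^2$, and then $\Lambda_j$. Finally choose a window $K_j$ and put $\pi_j=2^{-j}n_j/|K_j|$. We take $K_j$ so far along the sequence that $\pi_j\le2^{-j}$, that (9) holds, and that
$$
|K_j+[-2L_j^*,2L_j^*]^d|\le2|K_j|,\qquad\pi_j|K_i^+|\le2^{-j}\quad(2\le i<j).
$$

The expected number of parents of type $j$ that can affect $K_j$ is at most $2|K_j|\pi_j/n_j=2^{1-j}$. The expected number of offspring of later types in $K_j^+$ is at most $2^{-j}$. So $X=X^{(j-1)}$ throughout $K_j$ with probability at least $1-3\cdot2^{-j}$. On the other hand,
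$$
\sqrt{|K_j|}\,(\mu-\mu_{j-1})\ge\sqrt{2^{-j}\pi_j|K_j|}=2^{-j}\sqrt{n_j}\ge M_j+j .
$$
Under $X$, therefore, $P\big(\sqrt{|K_j|}(T_{K_j}-\mu)\le-j\big)\ge1-2^{2-j}$. ∎

The proof of Theorem 3 needs two more lemmas. The first is a doubling argument in the tradition of Ibragimov (1975), carried out in the Fourier metric of Gabetta, Toscani and Wennberg (1995).

Fix $1\le j\le d$ and $\epsilon\in(0,1)$. Let $Q_0=[0,1]^j\times\{0\}^{d-j}$, and obtain $Q_{n+1}$ from $Q_n$ by doubling side number $1+(n\bmod j)$. Then $|Q_n|_j=2^n$, and the $j$ sides of $Q_n$ are within a factor two of $L=2^{n/j}$. Let $Q_n'$ be the translate of $Q_n$, in the direction of the next doubling, that leaves a gap of $L^{1-\epsilon}$. Put
$$
Z_n=2^{-n/2}\int_{Q_n}X,\qquad Z_n'=2^{-n/2}\int_{Q_n'}X .
$$
Call a sequence *small* if it is $O(2^{-\eta n})$ for some $\eta>0$.

**Lemma 2** *Let $X$ be bounded and centered, with $\operatorname{Var}\int_AX\le C|A|_j$ for bounded Borel sets $A$ in the plane of $Q_0$. Suppose that*
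$$
\sup\big\{|\operatorname{Cov}(f(Z_n),g(Z_n'))|:\ f,g\text{ are 1-Lipschitz},\ f(0)=g(0)=0\big\}\quad\text{is small.}\tag{11}
$$
*Then $Z_n\Rightarrow\mathcal N(0,\sigma^2)$ and $EZ_n^2\to\sigma^2$ for some $\sigma^2\ge0$. Moreover, for some $\eta>0$ and all $M>0$,*
$$
E\big(Z_n^2;|Z_n|\ge M\big)\le C(2^{-\eta n}+M^{-2}).\tag{12}
$$

**Proof.** For centered variables of finite variance, let
$$
\mathsf d(U,V)=\sup_{u\ne0}u^{-2}|Ee^{iuU}-Ee^{iuV}| .
$$
Let $\mathcal TU$ be the sum of two independent copies of $U$, divided by $\sqrt2$. Then
$$
\mathsf d(\mathcal TU,\mathcal TV)\le\mathsf d(U,V),\qquad|EU^2-EV^2|\le2\,\mathsf d(U,V).
$$
Since $e^{iux}-iux$ has derivative of modulus at most $u^2|x|$, we also have
$$
\mathsf d(U,V)\le\|U-V\|_2\max(\|U\|_2,\|V\|_2).
$$

The variance bound gives $\|Z_{n+1}-(Z_n+Z_n')/\sqrt2\|_2\le CL^{-\epsilon/2}$. Applying (11) to sines and cosines shows that $\mathsf d((Z_n+Z_n')/\sqrt2,\mathcal TZ_n)$ is small. Hence $\mathsf d(Z_{n+1},\mathcal TZ_n)$ is small. It follows that $EZ_n^2-\sigma^2$ is small for some $\sigma^2$. With $m=[n/4]$, telescoping shows that $\mathsf d(Z_n,\mathcal T^{n-m}Z_m)$ is small too.

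As $|Z_m|\le C2^{m/2}$, we have $E|Z_m|^3\le C2^{m/2}$. By Lyapunov's estimate, the characteristic functions of $\mathcal T^{n-m}Z_m$ and $\mathcal N(0,EZ_m^2)$ differ by at most
$$
\min(2,\,C|u|^32^{-n/4})\le Cu^22^{-n/6}.
$$
Therefore $\mathsf d(Z_n,\mathcal N(0,\sigma^2))$ is small, which gives the convergence.

Finally, $\cos x-1+x^2/2$ is nonnegative, and is at least $x^2/4$ for $|x|\ge3$. With $u=3/M$ this yields
$$
\tfrac14u^2E\big(Z_n^2;|Z_n|\ge M\big)\le2u^2\,\mathsf d(Z_n,\mathcal N(0,\sigma^2))+u^4\sigma^4/8,
$$
which proves (12). ∎

The next lemma passes from the field to the marked points. It reaches the bootstrap through uniform integrability, by a familiar route; compare Tewes, Politis and Nordman (2019). Put $\tau^2=EX(0)^2/\lambda$ for $\tilde X_K$, and $\tau^2=R(0)/\lambda$ for $\bar X_K$.

**Lemma 3** *Assume (6), and (1) with $\beta>0$ and $\gamma\le\beta/d$. Suppose that, along every regular sequence, $Z_K^2$ is uniformly integrable and $EZ_K^2\to\sigma^2$. Then $\operatorname{Var}W_K\to\sigma^2+\tau^2$ and*
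$$
Ee^{iuW_K}=e^{-u^2\tau^2/2}Ee^{iuZ_K}+o(1).\tag{13}
$$
*Furthermore, in probability, $|K|\operatorname{Var}^*\hat X^*\to\sigma^2+\tau^2$, and the distribution function of $\sqrt{|K|}(\hat X^*-E^*\hat X^*)$ under $P^*$ converges uniformly to that of $\mathcal N(0,\sigma^2+\tau^2)$.*

**Proof.** Consider first $\tilde X_K$, for which $W_K=Z_K+\Pi_K$. By truncation and (1), $|K|^{-1}\int_KX^2\to EX(0)^2$ in $L^1$. With $y(t)=uX(t)/(\lambda\sqrt{|K|})$, the Poisson exponential formula gives
$$
E(e^{iu\Pi_K}\mid X)=\exp\Big(\lambda\int_K(e^{iy}-1-iy)\,dt\Big)\to e^{-u^2\tau^2/2}
$$
in probability. Here the Taylor remainder is at most $\min(y^2,|y|^3)$, and its integral tends to zero in $L^1$ by dominated convergence. This proves (13).

If $X$ is bounded, so is $E\Pi_K^4$. Truncating $X$ changes $\Pi_K$ by a uniformly small amount in $L^2$. Hence $\Pi_K^2$ and $W_K^2$ are uniformly integrable, and $EW_K^2=EZ_K^2+\tau^2\to\sigma^2+\tau^2$. For $\bar X_K$, formulas (7) and (8) now give $W_K-W_K^0\to0$ in $L^2$, so the same conclusions hold. In both cases $EW_K\to0$.

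The blocks $B$ form a regular sequence, and each unwrapped block statistic has the law of $W_B$. Wrapped blocks have $P^*$-probability $O(c)$, and their statistics have uniformly bounded second moments by the proof of Theorem 1. Thus
$$
\lim_{M\to\infty}\limsup_K\ EE^*\big(W_{B+Y}^2;|W_{B+Y}|>M\big)=0.\tag{14}
$$

Except with probability $O(c+c^{d/2})$, two independently drawn blocks are unwrapped and at distance at least $\sqrt c\operatorname{Diam}(K)$. Fix such a pair and a bounded function $\phi$. Given $N$, the conditional means of $\phi(W_{B+y})$ and $\phi(W_{B+y'})$ depend on disjoint parts of $N$, and are therefore independent, as in PPR's Lemma 1. The covariance of the two variables is consequently bounded in absolute value by
$$
C\bar\alpha\big(\sqrt c\operatorname{Diam}(K);|B|\big)\le C(c^d|K|)^{\beta/d}\big(\sqrt c\operatorname{Diam}(K)\big)^{-\beta}\le Cc^{\beta/2}.
$$
So $E^*\phi(W_{B+Y})-E\phi(W_B)\to0$ in $L^2$.

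By (14), it follows that $E^*W_{B+Y}\to0$ and $E^*W_{B+Y}^2\to\sigma^2+\tau^2$ in probability. Formula (14) also gives the conditional Lindeberg condition in probability. Since $[c^{-d}]\to\infty$ and $[c^{-d}]\,|B|/|K|\to1$, the remaining assertions follow. ∎

**Proof of Theorem 3.** For $d\ge2$ we have (3). For $d=1$, the covariance inequality with $p=q=3$ and $\beta>3$ gives the substitute $\operatorname{Var}\int_A\phi(X)\le C|A|\,\|\phi(X(0))\|_3^2$. In Steps 1–3, $X$ is bounded and centered. The number $\epsilon$ is sufficiently small in terms of $\beta,\gamma,d$; in particular $\beta(1-\epsilon)>d\gamma$.

*Step 1: condition (11) in case (a).* We use induction on $j$. Let $b$ be the $j$th side of $Q_n$, and write $Z_n=b^{-1/2}\int_0^b\xi_s\,ds$, where $\xi_s$ is the normalized integral over the section $\{t_j=s\}$.

If $j=1$, then $\xi_s$ is bounded. If $j>1$, the section is a translate of a box from the sequence for dimension $j-1$, to which (12) applies. In both cases $E(\xi_s^2;|\xi_s|\ge L^\epsilon)$ is small. Let $U$ be the centered version of $b^{-1/2}\int_0^b\xi_s1\{|\xi_s|<L^\epsilon\}\,ds$, and let $U'$ be its translate to $Q_n'$. Then $|U|\le CL^{1/2+\epsilon}$, and $\|Z_n-U\|_2$ is small by (2). It therefore suffices to prove (11) for $U,U'$. Now
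$$
|\operatorname{Cov}(f(U),g(U'))|\le CL^{1+2\epsilon}(1+|Q_n|)^\gamma L^{-\beta(1-\epsilon)}.
$$
This is small if $j<d$, because then $|Q_n|=0$ and $\beta>1$. It is also small if $j=d$ and $\beta>1+d\gamma$.

There remains the case $j=d$, $\gamma\le1/2$ and $\beta>\max(1,(d+2)\gamma)$. Center $f(U)$ and $g(U')$, and divide them by a constant so that their variances are at most one. We apply (5) with $M=CL^{1/2+\epsilon}$ and with $m$ a power of two of order $L^{1+4\epsilon}$. Space the translates $L^2$ apart, in a coordinate direction perpendicular to the shift from $Q_n$ to $Q_n'$.

A run of $2^i$ consecutive copies lies in a box of volume at most $C2^iL^{d+1}$. For large $n$, adjacent runs are at distance at least $L^2/2$. Factorizing the characteristic function by repeated halving gives
$$
\delta\le C\sum_{i\ge0}m2^{-i}(2^iL^{d+1})^\gamma L^{-2\beta}\le CL^{1+4\epsilon+(d+1)\gamma-2\beta}.
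$$
Also $a\le CL^{(d+2+4\epsilon)\gamma-\beta(1-\epsilon)}$ and $M/\sqrt m\le CL^{-\epsilon}$. All three terms are small, which completes the induction.

*Step 2: condition (11) in case (b).* Take $j=d$. By increasing $\gamma$ we may assume $3\le\gamma<\beta/d$. Put $V=2^n$ and $\theta=\beta(1-\epsilon)/d-\gamma$, with $\epsilon$ so small that $\theta>0$. Then
$$
\bar\alpha(L^{1-\epsilon};v)\le C(v/V)^3V^{-\theta}\qquad(1\le v\le V).\tag{15}
$$
Let $H=V^{1/2+\theta/4}$ and $\psi(x)=(|x|-H)_+$. For $0\le i\le n$, the box $Q_n$ is partitioned into $2^{n-i}$ translates $I$ of $Q_i$, and these partitions are nested. Define
$$
\Psi_i=\sum_I\psi\Big(\int_IX\Big),\qquad J_i=\#\Big\{I:\Big|\int_IX\Big|>H\Big\},
$$
and let $\Psi_i',J_i'$ be the same quantities for $Q_n'$. The variance bound gives $EJ_i\le CV/H^2$ and, since $\psi(x)\le x^2/H$, also $E\Psi_i\le CV/H$. For large $n$ we have $\Psi_0=0$.

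Because $\psi(x+y)\le\psi(x)+\psi(y)+H1\{|x+y|>H\}$, we have $\Psi_i\le\Psi_{i-1}+HJ_i$. Therefore
$$
\Psi_i\Psi_i'-\Psi_{i-1}\Psi_{i-1}'\le HJ_i\Psi_i'+H\Psi_{i-1}J_i' .\tag{16}
$$
Let $v=2^i$. Each of $\operatorname{Cov}(J_i,\Psi_i')$ and $\operatorname{Cov}(\Psi_{i-1},J_i')$ is a sum over $(V/v)^2$ pairs of boxes of volume $v$. Each term is the covariance of an indicator and a variable of $L^2$ norm at most $C\sqrt v$. By (15), the sum is at most
$$
C(V/v)^2\sqrt v\,(v/V)^{3/2}V^{-\theta/2}=CV^{(1-\theta)/2}.
$$
Taking expectations in (16) and summing over $i$ gives
$$
E\Psi_n\Psi_n'\le CnH\big(V^2/H^3+V^{(1-\theta)/2}\big)\le CnV^{1-\theta/4}.
$$

Let $U,U'$ be $Z_n,Z_n'$ clipped to $[-V^{\theta/4},V^{\theta/4}]$. Write $f(Z_n)=f(U)+\rho$ and $g(Z_n')=g(U')+\rho'$. Then $|\rho|\le\Psi_n/\sqrt V\le|Z_n|$, and likewise for $\rho'$. By (15), each of the three covariances involving $f(U)$ or $g(U')$ is $O(V^{\theta/4}V^{-\theta/2})$. The fourth satisfies
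$$
|\operatorname{Cov}(\rho,\rho')|\le V^{-1}\big(E\Psi_n\Psi_n'+(E\Psi_n)^2\big)\le CnV^{-\theta/4}.
$$
This proves (11).

*Step 3: convex windows.* By Lemma 2, normalized integrals over cubes whose sides are powers of two converge to $\mathcal N(0,\sigma^2)$, and their squares are uniformly integrable.

Fix $\delta\in(0,1/4)$. Let $L$ be a power of two between $\delta\operatorname{diam}(K)/2$ and $\delta\operatorname{diam}(K)$. Place cubes of side $L$ on a grid of spacing $L+L^{1-\epsilon}$, and keep those inside $K$. For fixed $\delta$ their number is bounded, and by convexity they cover all but a fraction $O(\delta)+o(1)$ of $K$.

These cubes can be separated from one another by boundedly many cuts along coordinate slabs. Each cut changes the joint characteristic function of their integrals by at most $16\bar\alpha(L^{1-\epsilon};C|K|)\to0$. Hence the normalized integral over their union converges to $\mathcal N(0,\sigma^2)$ in the Mallows metric, that is, in law and with second moments. By the variance bound, it differs from $Z_K$ by $O(\sqrt\delta)+o(1)$ in $L^2$. Letting $\delta\to0$ gives the same convergence for $Z_K$.

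*Step 4: unbounded fields.* Truncating $X$ at level $M$ preserves (1). By (3), or its substitute for $d=1$, truncation changes $Z_K$ by an amount that tends to zero in $L^2$ as $M\to\infty$, uniformly in $K$. So the limiting standard deviations of the truncated fields converge to some $\sigma$, and $Z_K\to\mathcal N(0,\sigma^2)$ in the Mallows metric. In particular $Z_K^2$ is uniformly integrable. Since $\tau^2>0$, Lemma 3 completes the proof. ∎

**Proof of Theorem 4.**

*Step 1: geometry.* Let $r=2d+4$. Choose $r$ points of $(0,1)^d$ such that any $d+1$ of them are affinely independent. Surround them by disjoint cubes $D_1,\dots,D_r\subset(0,1)^d$. If the cubes are small enough, there is $\eta>0$ such that any convex set meeting $d+1$ of them has volume at least $\eta$. Thus the union of two convex sets of volume less than $\eta$ misses some $D_a$.

From a Poisson process of rate one, keep the points that have no other point within distance one. This gives a homogeneous, finitely dependent point process $\Phi$ with intensity $\sigma^2:=e^{-2^d}$. The cubes $x+[0,1]^d$, $x\in\Phi$, are disjoint. Let $\Phi_0,\Phi_1,\dots$ be independent copies of $\Phi$, and let $\mathcal G$ be the $\sigma$-field they generate.

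In Step 4 we shall choose scales $L_0=1$ and $L_j\ge2jL_{j-1}$. The cubes $L_j(x+[0,1]^d)$, $x\in\Phi_j$, are the *tiles* of level $j$. Tiles of level zero are called *cells*.

*Step 2: the approximating fields.* Let $X^{(0)}$ equal an independent fair sign on each cell, and zero elsewhere. Its covariance is $R(t)=\sigma^2\prod_i(1-|t_i|)_+$, so $\int R=\sigma^2$.

We construct fields $X^{(j)}$, together with $\mathcal G$-measurable partitions of the cells into *classes* of diameter at most $L_j$. They will have the following property: given $\mathcal G$, the restrictions of $X^{(j)}$ to different classes are independent, and each has the same law as its negative. At level zero the classes are the cells.

For $x\in\Phi_j$, let the *group* $G_{x,a}$ be the union of the classes of level $j-1$ contained in $L_j(x+D_a)$. With $\operatorname{sgn}0=0$, put
$$
\zeta_{x,a}=\operatorname{sgn}\int_{G_{x,a}}X^{(j-1)},\qquad\chi_x=\prod_{a=1}^r\zeta_{x,a}.
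$$
Obtain $X^{(j)}$ from $X^{(j-1)}$ by reversing the signs on $G_{x,1}$ whenever $\chi_x=-1$. For each $x$, merge $G_{x,1},\dots,G_{x,r}$ into one class, and leave the other classes unchanged.

Given $\mathcal G$, the reversal is a measure-preserving map of $\{\chi_x=-1\}$ onto $\{\chi_x=1\}$. So the new law on the merged class has density $1+\chi_x$ with respect to the old one. As $r$ is even, the new law is symmetric, and the induction continues.

Each $X^{(j)}$ is homogeneous. By induction, its value and its class at $t$ are determined by the initial signs and the rescaled Poisson processes within distance $3L_j$ of $t$. Hence $X^{(j)}$ is finitely dependent with range $6L_j$.

*Step 3: the limit field.* Given $\mathcal G$, the $\zeta_{x,a}$ are independent and centered. Integrating out any one group therefore turns $1+\chi_x$ into $1$. So $X^{(j)}$ and $X^{(j-1)}$ have the same law on any set that misses at least one group of each tile of level $j$. This applies to:

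- any set of at most $r-1$ points;
- any union of two convex sets, each of volume less than $\eta L_j^d$.

The same argument shows that, given $\mathcal G$, the signs of any $r-1$ cells remain independent and fair at every level.

By the second case, every finite-dimensional law of $X^{(j)}$ is eventually constant in $j$. These laws define a homogeneous field $X$ with values in $\{-1,0,1\}$. By the first case, its moments of order at most four are those of $X^{(0)}$. This gives (i), (6), $\sup_KEZ_K^4<\infty$ and $EZ_K^2\to\sigma^2$ along every regular sequence. Since $R$ is continuous, $X$ has a measurable version.

For (ii), let $j$ be the largest positive index with $\eta L_j^d\le l$, or $j=0$ if there is none. On two convex sets of volume at most $l$, the field $X$ has the same joint law as $X^{(j)}$. The two restrictions are thus independent when their distance exceeds $6L_j$, and $L_j\le\max(1,(l/\eta)^{1/d})$. This proves (ii).

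*Step 4: failure of normality.* Given the earlier scales, choose a window $K_j$ and put $L_j=\operatorname{diam}(K_j)/2$. We take $K_j$ so far along the sequence that:

- $L_j\ge2jL_{j-1}$, and $\eta L_j^d>|K_{j-1}|$ if $j\ge2$;
- under $X^{(j-1)}$, the moments of $Z_{K_j}$ of orders $r$ and $r+2$ are within $1/j$ of those of $\mathcal N(0,\sigma^2)$.

The second requirement can be met because $X^{(j-1)}$ is bounded and finitely dependent, so each cumulant of its integral over $K$ is $O(|K|)$. By the first requirement and Step 3, $X$ and $X^{(j)}$ have the same law on $K_j$.

By regularity, the number of tiles of level $j$ that meet $K_j$ is bounded by a constant. Given $\mathcal G$, the law of $X^{(j)}$ on $K_j$ is obtained from that of $X^{(j-1)}$ by weighting with $\prod_x(1+\chi_x)$, the product being over those tiles. This weight is bounded, so $\sup_jEZ_{K_j}^{r+2}<\infty$.

Write $\int_{K_j}X^{(j-1)}=S_0+\sum_{x,a}S_{x,a}$, where $S_{x,a}$ is the integral over $K_j\cap G_{x,a}$. Expand both the $r$th power of this sum and the weight. A term containing $\chi_x$ has conditional mean zero unless it contains all of $S_{x,1},\dots,S_{x,r}$, and these use up the whole degree $r$. Hence
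$$
E\Big(\int_{K_j}X^{(j)}\Big)^r-E\Big(\int_{K_j}X^{(j-1)}\Big)^r=r!\,E\sum_x\prod_{a=1}^rm_{x,a},\tag{17}
$$
where $m_{x,a}=E(S_{x,a}\zeta_{x,a}\mid\mathcal G)$.

Pairwise independence of the cell signs gives $|m_{x,a}|\le L_j^{d/2}$. A class of level $j-1$ lying wholly in $K_j$ contributes a nonnegative amount to $m_{x,a}$, because $E[U\operatorname{sgn}(U+U')]\ge0$ when $U$ is centered and independent of $U'$. The classes cut by the boundary of $K_j$ lie within distance $L_{j-1}$ of it, and so have total volume at most $CL_j^{d-1}L_{j-1}$. By pairwise independence again, their contribution is at most the square root of this volume in absolute value. Therefore $m_{x,a}\ge-Cj^{-1/2}L_j^{d/2}$, and every product in (17) is at least $-Cj^{-1/2}L_j^{rd/2}$.

Since $K_j$ contains a cube of side $2L_j$, it contains a whole tile of level $j$ with probability at least $\sigma^2$. For such a tile, fourwise independence of the signs and Hölder's inequality give
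$$
m_{x,a}=E\big(|S_{x,a}|\,\big|\,\mathcal G\big)\ge(|G_{x,a}|/3)^{1/2}.
$$
The group $G_{x,a}$ includes every cell of $L_j(x+D_a)$ that is farther than $L_{j-1}$ from the boundary of that cube. Given $\Phi_j$, the law of large numbers for $\Phi_0$ thus yields $|G_{x,a}|/L_j^d\to\sigma^2|D_a|$ in probability. So for large $j$, the right side of (17) is at least a positive constant times $|K_j|^{r/2}$.

Pass to a subsequence along which $Z_{K_j}$ converges in law. The moments of order $r+2$ are bounded, so the limit $F$ has mean zero, variance $\sigma^2$, and an $r$th moment larger than that of $\mathcal N(0,\sigma^2)$. Hence $F$ is not normal.

By Step 3, Lemma 3 applies. It shows that $W_{K_j}\Rightarrow F*\mathcal N(0,\tau^2)$, and division of characteristic functions shows that this law is not normal either. The bootstrap law tends to $\mathcal N(0,\sigma^2+\tau^2)$. Both limits are continuous, so $\Delta_{K_j}$ converges in probability to the Kolmogorov distance between them, which is positive. ∎

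**Proof of Corollary 2.** If $\beta>1+d\gamma$, or if $\beta>1$ and $\gamma\le1/(d+2)$, then Theorem 3(a) applies. If $\gamma\ge3$ and $\beta>d\gamma$, then Theorem 3(b) applies. If $\beta\le d\gamma$, Theorem 4 shows that the pair is not sufficient.

Finally, let $\beta\le1$, and fix a bootstrap scheme and an admissible $c$. Let $q_K$ be the smallest median of the bootstrap law of $\sqrt{|K|}(\hat X^*-E^*\hat X^*)$, and put $T_K=\hat X_K-q_K/\sqrt{|K|}$. By Theorem 3, $\sqrt{|K|}(T_K-\mu)=W_K-q_K$ is bounded in probability for every finitely dependent field. Theorem 2, with $w(l)=(1+l)^\gamma$, then gives a field satisfying (1) for which $P(W_K<q_K)\to1$ along a subsequence.

Let $F_K$ be the distribution function of $W_K$. If $W_K<q_K$ and $\Delta_K\le1/4$, then $F_K(W_K)\le3/4$, an event of probability at most $3/4$. Hence $P(\Delta_K>1/4)\ge1/4-o(1)$ along the subsequence, and the bootstrap is not consistent. ∎
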